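# The Price of Optimism in Symmetric Logistic Bandits Is $\kappa^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille et al. (2021) split the regret of optimism in Logistic Bandits into a permanent term $d\sqrt{T/\kappa_\star}$ and a transitory term of at most $d^2\kappa$, where $\kappa$ is exponential in the parameter norm. On the unit ball they removed $\kappa$ from the transitory term, and attributed this to symmetry. We determine how far that improvement extends. Over symmetric arm-sets whose convex hull contains a ball of radius $\rho$, the worst-case transitory regret of their algorithm OFULog is $d^2\kappa^{\alpha(\rho)+o(1)}$, with $\alpha(\rho)=\min\{1/3,(1-\rho)/2\}$. Symmetry alone therefore gives exactly a cube root, and the $\kappa$-free guarantee fails arbitrarily close to the ball. The lower bound uses one fixed arm-set on which OFULog, its convex relaxation and their likelihood-ratio successors almost never collect a reward. Yet the opposite of nearly every arm they play succeeds with probability close to one. Enlarging their confidence sets removes this cost.

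## 1 INTRODUCTION

**Motivation.** In the Logistic Bandit (**LogB**), playing an arm $x$ yields a binary reward with log-odds $x^\top\theta_\star$. Arms with very negative log-odds are costly and reveal almost nothing. The time needed to rule them out can scale with a constant $\kappa\approx e^S$, where $S$ bounds $\|\theta_\star\|$. At moderate horizons this cost can dominate the regret, so it matters on which arm-sets standard algorithms avoid it.

**Symmetry in LogB.** Symmetric arm-sets are natural candidates. The arms $x$ and $-x$ carry the same information, and when one almost always fails, the other almost always succeeds. A learner never needs to keep paying for the wrong sign.

**Recent Work.** Faury et al. (2020) moved $\kappa$ into a second-order term of the regret. Abeille et al. (2021) obtained the first-order term $d\sqrt{T/\kappa_\star}$ with the optimistic algorithm OFULog, and traced the second-order term to the plays of *detrimental* arms. They proved that these plays are few on the unit ball. They read this as a benefit of symmetric structure, to which parameter-based optimism adapts by itself. To our knowledge, nothing better than the general bound was known for these algorithms on arbitrary symmetric arm-sets, and no lower bound excluded a $\kappa$-free guarantee.

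**Contributions.** We **(1)** improve the transitory term from $d^2\kappa$ to $d^2\kappa^{1/3}$ on every symmetric arm-set, and further on round ones. We **(2)** prove a lower bound that matches the exponents of both $\kappa$ and $d$, at every level of roundness. This is our main result. We **(3)** show that the loss comes from the shape of the confidence set, since optimism over a larger set avoids it.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$, and $\mathcal B(r)$ for the centered ball of radius $r$ in $\mathbb R^d$. The notation $f\lesssim g$ hides a factor polynomial in $S$ and $\log(edT/\delta)$.

### 2.1 Setting

The arm-set $\mathcal X\subseteq\mathcal B(1)$ is compact and does not change over time. The unknown $\theta_\star$ lies in $\Theta=\mathcal B(S)$, with $S\ge1$ known. At round $t$ the agent plays $x_t\in\mathcal X$ and observes $r_{t+1}\sim\mathrm{Bernoulli}(\mu(z_t))$, where $z_t=x_t^\top\theta_\star$ and $\mu(z)=(1+e^{-z})^{-1}$. With $z_\star=\max_{x\in\mathcal X}x^\top\theta_\star$, let

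$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\mu(z_\star)-\mu(z_t)\big),\qquad \kappa_\star=\frac1{\dot\mu(z_\star)},\qquad\kappa=\frac1{\dot\mu(S)}\in[e^S,4e^S].$$

If the longest arm has norm one, $\kappa$ is the usual constant $\max_{\mathcal X,\Theta}1/\dot\mu(x^\top\theta)$. If $\mathcal X=-\mathcal X$, then $\kappa_\star$ equals $\kappa_{\mathcal X}=\max_{\mathcal X}1/\dot\mu(x^\top\theta_\star)$.

**Definition (Round arm-sets).** For $\rho\in[0,1]$, the arm-set is *$\rho$-round* if $\mathcal X=-\mathcal X$ and $\mathcal B(\rho)\subseteq\operatorname{conv}\mathcal X$. We set
$$\alpha(\rho)=\min\Big\{\frac13,\ \frac{1-\rho}2\Big\}.$$

Every symmetric arm-set is $0$-round, and the unit ball is $1$-round.

### 2.2 Related Work

**Logistic Bandits.** Abeille et al. (2021) bound the transitory term by $d^2\kappa_{\mathcal X}$ in general and by $d^3$ on the ball. Lee et al. (2024a,b) tighten the likelihood-ratio confidence set and improve the dependence on $S$. Their general bounds, like those of Faury et al. (2022) and Bakhtiari et al. (2025), keep a term linear in $\kappa_{\mathcal X}$ or $\kappa$. Mason et al. (2022) reduce this term on some instances through an explicit warm-up.

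**Hard Instances.** Dong et al. (2019) construct arm-sets that are hard for every policy. Bakhtiari et al. (2025) show that the eluder dimension can be exponential in $S$. We use the standard device behind such results: many nearly orthogonal arms with a common negative offset. On a symmetric arm-set this device is not enough, because optimism prefers the opposite arms (Section 5.2).

**Limits of Optimism.** Optimism is known to be suboptimal asymptotically in linear bandits (Lattimore and Szepesvári, 2017) and during the burn-in of ridge bandits (Rajaraman et al., 2024). The closest precedent for our mechanism is in dynamic pricing. Cohen et al. (2020) show that bisecting the exact polytope of consistent parameters can take exponentially long, whereas bisecting an enclosing ellipsoid does not. There an adversary chooses the query directions. Here the algorithm chooses them from a fixed symmetric set, so it must be led to build the harmful shape itself.

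### 2.3 Outline and Contributions

Section 3 recalls the algorithms, and Section 4 states the main results:

- Theorem 1 bounds the transitory regret by $d^2\kappa^{\alpha(\rho)}$.
- Theorem 2 shows that neither exponent can be lowered.

Section 5 explains the proofs. Section 6 shows that a larger confidence set avoids the lower bound. Complete proofs are in the appendix.

## 3 ALGORITHMS

### 3.1 Confidence Sets

Define the regularized log-loss and its Hessian by
$$\mathcal L_t(\theta)=\sum_{s<t}\Big[\log(1+e^{x_s^\top\theta})-r_{s+1}x_s^\top\theta\Big]+\frac{\lambda_t}2\|\theta\|^2,\qquad \mathbf H_t(\theta)=\nabla^2\mathcal L_t(\theta).$$

**Score Set.** OFULog takes $\lambda_t=d\log t$, which we read as $d\log2$ at $t=1$, and
$$\mathcal C_t=\big\{\theta\in\Theta:\|\nabla\mathcal L_t(\theta)\|_{\mathbf H_t(\theta)^{-1}}\le\gamma_t\big\},$$
$$\gamma_t=\sqrt{\lambda_t}\,S_t,\qquad S_t=S+\frac12+\frac d{\lambda_t}\log\Big(\frac4\delta\Big(1+\frac t{16d\lambda_t}\Big)\Big).$$

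**Likelihood Sets.** These have the form $\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\le b_t\}$. We cover two versions.

- The relaxation OFULog-r keeps the same $\lambda_t$, lets $\hat\theta_t$ minimize $\mathcal L_t$ over $\mathbb R^d$, and takes $b_t=\lambda_t(S_t+S_t^2)^2$.
- The constrained version takes $\lambda_t=0$ and lets $\hat\theta_t$ minimize $\mathcal L_t$ over $\Theta$. We allow any nondecreasing radius with $d\le b_t\le100\,Sd\log(eSt/\delta)$. This includes OFULog+ (Lee et al., 2024a) and OFUGLB with its closed-form radius (Lee et al., 2024b).

### 3.2 Algorithms

All these algorithms play
$$(x_t,\theta_t)\in\operatorname*{argmax}_{x\in\mathcal X,\ \theta\in\mathcal C_t}x^\top\theta,$$
with ties broken arbitrarily. We call them the *OFULog family*, and we call $V_t=x_t^\top\theta_t$ the *optimistic value*. Let $\delta'$ be the probability that $\theta_\star\notin\mathcal C_t$ for some $t\le T$. The cited papers choose their radii so that $\delta'\le\delta$.

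## 4 MAIN RESULTS

**Symmetry Gives a Cube Root.**

**Theorem 1 (Upper-Bound).** *Let $\mathcal X$ be $\rho$-round. With probability at least $1-\delta-\delta'$, any algorithm of the OFULog family satisfies*
$$\mathrm{Regret}(T)\lesssim d\sqrt{\frac T{\kappa_\star}}+d^2\min\big\{\kappa_\star,\ \kappa^{\alpha(\rho)}\big\}.$$

The proof is in Appendix C. The first entry of the minimum is the bound of Abeille et al. (2021), and the second is new.

**Remark (Unit ball).** For $\rho=1$ the transitory term is $d^2$. Theorem 3 of Abeille et al. (2021) states this order, but derives it from their Proposition 2, which gives $d^3$. Theorem 1 closes that gap.

**The Exponent Is Exact.**

**Theorem 2 (Lower-Bound).** *Fix $\rho\in[0,1)$, $0<\alpha<\alpha(\rho)$ and $K\ge1$. For all large $S$ and all $d$ with $S^{30}\le d\le e^{KS}$, there exist a $\rho$-round arm-set and a parameter $\theta_\star\in\Theta$, with $\kappa_\star\ge e^{\alpha S}$, such that the following holds. Let*
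$$T=\big\lfloor d^2e^{\alpha S}/S^{30}\big\rfloor.$$
*Any algorithm of the OFULog family, run with any $\delta\in[e^{-KS},1]$, satisfies with probability $1-O(1/S)$*
$$\theta_\star\in\mathcal C_t\ \text{ for all }t\le T\qquad\text{and}\qquad\mathrm{Regret}(T)\ge(1-o(1))\,T.$$
*The asymptotic notation refers to $S\to\infty$, uniformly in $d$ and $\delta$.*

The proof is in Appendix D. At this horizon the permanent term is at most $d^2$, so the regret is transitory.

- Taking $d=\lceil S^{30}\rceil$ rules out a transitory term $\mathrm{poly}(d,S)\,\kappa^{\alpha'}$ for every $\alpha'<\alpha(\rho)$.
- Taking $d=\lfloor e^S\rfloor$ rules out $d^{2-\varepsilon}\kappa^{\alpha(\rho)}$ for every $\varepsilon>0$.
- For $\rho=0$ the arm-set is finite and $\kappa_{\mathcal X}$ is of order $e^{\alpha S}$. The general term $d^2\kappa_{\mathcal X}$ is therefore attained on a symmetric arm-set, up to a power of $S$.

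**The Ball Guarantee Is Unstable.** The arm-set of Theorem 2 is the union of $\mathcal B(\rho)$ and finitely many points. It can be replaced by its convex hull if ties are broken in favor of extreme points. Thus, for any fixed $\varepsilon\in(0,2/3]$, some symmetric convex body between $\mathcal B(1-\varepsilon)$ and $\mathcal B(1)$ forces transitory regret $d^2\kappa^{\varepsilon/2-o(1)}$.

## 5 HIGH LEVEL IDEAS

### 5.1 Key Arguments behind Theorem 1

Call a round *deep* if $z_t\le-L$. Beyond the permanent term, the other rounds cost about $d^2e^L$. If there are far more than $de^L$ deep rounds, then $\theta_t$ must give log-odds of at most about $-L$ to most earlier deep arms. For an average $m$ of those arms,
$$V_t+2L\ \lessapprox\ (x_t-2m)^\top\theta_t\ \le\ \|\theta_t\|\,\|x_t-2m\|.$$
Whenever $\|x_t-2m\|$ is noticeably larger than one, moving $m$ towards $x_t$ shortens $m$. This cannot happen often, so essentially $V_t+2L\le\|\theta_t\|\le S$.

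Symmetry gives $V_t\ge L$, hence $L\le S/3$. Roundness gives $V_t\ge\rho\|\theta_t\|$, hence $L\le(1-\rho)S/2$.

### 5.2 Key Arguments behind Theorem 2

We want the algorithm to keep playing *traps* $\chi\approx\sqrt{1-c^2}\,v-ce_1$, where $\theta_\star\approx cSe_1$ and $v$ ranges over many unit vectors, most pairs of which are orthogonal. Every trap has true log-odds about $-c^2S$. The parameter $\theta_\star+S\sqrt{1-c^2}\,v$ promises $(1-2c^2)S$ for the trap in direction $v$, and refuting all such parameters takes exponentially long.

The obstacle is the mirror parameter $\theta_\star-S\sqrt{1-c^2}\,v$. It promises the larger value $S$ for the good arm $-\chi$. We must make the algorithm discard the mirror parameters while keeping the original ones. Three auxiliary groups of arms achieve this, and their norms control the order in which they are played.

**Walls** are arms that almost always fail, so they constrain $\theta$ on one side only. Together they confine the confidence set to an approximate orthant, which contains each $v$ and excludes each $-v$.

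**Anchors** stop the algorithm from playing the opposite of a wall. An anchor almost always succeeds. Its log-loss is therefore steep for low log-odds and nearly flat for high ones. Optimism stops playing it while high log-odds are still plausible. A wall pointing in almost the same direction then looks attractive, and its opposite does not.

**Probes** measure $e_1^\top\theta_\star$. After this, the arm $-\chi$ promises no more than its true log-odds $c^2S$.

The traps now win whenever $1-2c^2>\max\{c^2,\rho\}$, which is the condition $c^2<\alpha(\rho)$.

## 6 REMOVING $\kappa$ THROUGH REFLECTION

Theorem 2 is a statement about algorithms: its instances are statistically easy. To see this, let $\bar\theta_t$ be the point of smallest norm in $\mathcal K_t=\bigcap_{s\le t}\operatorname{conv}\mathcal C_s$. Add to $\mathcal C_t$ its reflection through that point:
$$\mathcal C_t^\circ=\mathcal C_t\cup(2\bar\theta_t-\mathcal C_t).$$

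**Proposition 1.** *Let $\mathcal X=-\mathcal X$, and let $\mathcal C_t$ be any of the sets of Section 3. With probability at least $1-\delta-\delta'$, optimism over $\mathcal C_t^\circ$ satisfies $\mathrm{Regret}(T)\lesssim d\sqrt{T/\kappa_\star}+d^2$.*

The proof is in Appendix C. On the instances of Theorem 2, enlarging the confidence set thus divides the regret by $\kappa^{\alpha-o(1)}$.

## 7 CONCLUSION

For the OFULog family, the worst-case transitory regret on $\rho$-round arm-sets has exponent $\min\{1/3,(1-\rho)/2\}$. It vanishes only at $\rho=1$. These algorithms adapt to Euclidean geometry, but only partly to symmetry.

**Scope.** Theorem 2 is asymptotic. We did not optimize the power $S^{30}$, and we make no claim about small instances. The theorem does not cover ellipsoidal confidence sets or algorithms with a warm-up.

**Unit-Norm Arms.** The construction relies on arms of different norms. Whether the exponent $1/3$ is attained on symmetric subsets of the sphere remains open.

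---

## ORGANIZATION OF THE APPENDIX

- Appendix A collects elementary inequalities.
- Appendix B bounds the size of the confidence sets.
- Appendix C proves Theorem 1 and Proposition 1.
- Appendix D proves Theorem 2.

## A NOTATIONS AND FIRST INEQUALITIES

We use $e^{-|z|}/4\le\dot\mu(z)\le e^{-|z|}$ and $\dot\mu(z')\le e^{|z'-z|}\dot\mu(z)$. The relative entropy between Bernoulli laws with log-odds $z$ and $z'$ is
$$\mathrm{kl}(z,z')=\int_z^{z'}(\mu(u)-\mu(z))\,du=\mathrm{kl}(-z,-z').$$
It grows when either argument moves away from the other. Moreover,
$$\dot\mu(z)\frac{(z'-z)^2}{2+|z'-z|}\ \le\ \mathrm{kl}(z,z')\ \le\ |\mu(z')-\mu(z)|\,|z'-z|.\tag{1}$$
The left inequality is the self-concordance bound of Abeille et al. (2021, Lemma 8). Consequently, for $L\ge0$,
$$\mathrm{kl}(z,z')\ge\frac{\dot\mu(z)}3\ \text{ if }|z'-z|\ge1,\qquad\mathrm{kl}(z,z')\ge\frac{e^{-L}}{12}\ \text{ if }z\le-L\text{ and }z'\ge1-L.\tag{2}$$

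Define
$$\xi_t=\sum_{s<t}(r_{s+1}-\mu(z_s))x_s,\qquad D_t(\theta)=\sum_{s<t}\mathrm{kl}(z_s,x_s^\top\theta),\qquad A_t(\theta)=\sum_{s<t}|\mu(x_s^\top\theta)-\mu(z_s)|.$$
The function $D_t$ is convex, and $D_t\le2SA_t$ on $\Theta$. Direct computation gives
$$\mathcal L_t(\theta)-\mathcal L_t(\theta_\star)=D_t(\theta)-\xi_t^\top(\theta-\theta_\star)+\tfrac{\lambda_t}2\big(\|\theta\|^2-\|\theta_\star\|^2\big),\tag{3}$$
$$\nabla\mathcal L_t(\theta)=\lambda_t\theta+\sum_{s<t}\big(\mu(x_s^\top\theta)-\mu(z_s)\big)x_s-\xi_t.\tag{4}$$
Replacing a played arm by its opposite does not change $D_t$, $A_t$, $\mathbf H_t$ or the sum in (4).

## B CONFIDENCE SETS

For the score set, put $b_t=S\gamma_t^2$.

**Lemma 1.** *For all sets of Section 3, every $\theta\in\mathcal C_t$ satisfies $D_t(\theta)\le b_t+\lambda_tS^2/2+\xi_t^\top(\theta-\theta_\star)$.*

*Proof.* By (3), it suffices to show $\mathcal L_t(\theta)-\mathcal L_t(\theta_\star)\le b_t$. This is immediate for likelihood sets. For the score set, let $u=\|\theta-\theta_\star\|_{\mathbf H_t(\theta)}$. Expanding $\mathcal L_t$ around $\theta$ and using (1) gives
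$$\mathcal L_t(\theta)-\mathcal L_t(\theta_\star)\le\gamma_tu-\frac{u^2}{2+2S}\le\frac{(1+S)\gamma_t^2}2\le b_t.\qquad\square$$

Let $\mathbf W_t=d\,\mathbf I+\sum_{s<t}\dot\mu(z_s)x_sx_s^\top$.

**Lemma 2.** *There is a deterministic $\Gamma\ge1$ with $\Gamma^2\lesssim d$ such that, for any policy, with probability at least $1-\delta$,*
$$D_t(\theta)\le\Gamma^2\quad\text{and}\quad\|\theta-\theta_\star\|_{\mathbf W_t}\le\Gamma\qquad\text{for all }t\le T,\ \theta\in\operatorname{conv}\mathcal C_t.$$

*Proof.* Theorem 1 of Faury et al. (2020), with the fixed regularizer $d$, states that with probability at least $1-\delta$, for all $t$,
$$\|\xi_t\|_{\mathbf W_t^{-1}}\le\frac{\sqrt d}2+\frac2{\sqrt d}\log\frac{2^d\det(\mathbf W_t/d)^{1/2}}\delta.$$
For $t\le T$ the right side is $\lesssim\sqrt d$, and also $b_t,\lambda_t\lesssim d$. For $\theta\in\mathcal C_t$, Lemma 1 then gives $D_t(\theta)\lesssim d+\sqrt d\,\|\theta-\theta_\star\|_{\mathbf W_t}$. By (1),
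$$\|\theta-\theta_\star\|^2_{\mathbf W_t}\le(2+2S)D_t(\theta)+4dS^2.$$
Solving the resulting quadratic inequality proves both bounds on $\mathcal C_t$. They extend to its hull by convexity. $\square$

## C REGRET UPPER-BOUNDS

In this appendix we assume the event of Lemma 2, and that $\theta_\star\in\mathcal C_t$ for all $t\le T$. Let $\mathcal T_L=\{t\le T:z_t\le-L\}$.

### C.1 Two Lemmas

**Lemma 3.** *For every $L\ge0$, optimism over $\mathcal C_t$ or over $\mathcal C_t^\circ$ satisfies*
$$\mathrm{Regret}(T)\lesssim d\sqrt{T/\kappa_\star}+d^2e^L+|\mathcal T_L|.$$

*Proof.* Let $\Delta_t=z_\star-z_t$. Both sets lie within $\mathbf W_t$-distance $3\Gamma$ of $\theta_\star$, so optimism gives $\Delta_t\le3\Gamma\|x_t\|_{\mathbf W_t^{-1}}$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\dot\mu(z_t)\|x_t\|^2_{\mathbf W_t^{-1}}\le2d\log(1+T)$. Hence
$$U:=\sum_{t\le T}\dot\mu(z_t)\Delta_t^2\lesssim d^2.$$

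A round with $\Delta_t\le1$ costs at most $e\Delta_t\sqrt{\dot\mu(z_t)/\kappa_\star}$. By Cauchy–Schwarz, these rounds cost at most $e\sqrt{UT/\kappa_\star}$ in total.

A round with $\Delta_t>1$ and $z_t>-L$ costs at most
$$1-\mu(z_t)=\dot\mu(z_t)/\mu(z_t)\le2e^L\dot\mu(z_t)\Delta_t^2.$$
These rounds cost at most $2e^LU$ in total. All remaining rounds belong to $\mathcal T_L$. $\square$

**Lemma 4.** *Let $L\ge0$ and $\vartheta_t\in\operatorname{conv}\mathcal C_t$ for each $t$. There is $\mathcal I\subseteq\mathcal T_L$ such that $|\mathcal T_L|\le13\,\Gamma^2e^L|\mathcal I|$ and $x_s^\top\vartheta_t\le1-L$ for all $s<t$ in $\mathcal I$.*

*Proof.* Join $s<t$ in $\mathcal T_L$ by an edge if $x_s^\top\vartheta_t>1-L$. By (2), each such $s$ adds at least $e^{-L}/12$ to $D_t(\vartheta_t)\le\Gamma^2$. So every vertex has at most $12\Gamma^2e^L$ earlier neighbors. Color the vertices greedily in chronological order, and let $\mathcal I$ be the largest color class. $\square$

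### C.2 Proof of Theorem 1

By symmetry, $\mathcal T_L$ is empty for $L=z_\star+1$. Lemma 3 then gives the bound with $d^2\kappa_\star$.

Now take $L=\alpha(\rho)S+2$, and apply Lemma 4 with $\vartheta_t=\theta_t$. It suffices to prove $|\mathcal I|\le1+4S^2$.

Let $t\in\mathcal I$. Optimism and symmetry give $V_t\ge z_\star\ge-z_t\ge L$. Roundness gives $V_t=\max_{x\in\mathcal X}x^\top\theta_t\ge\rho\|\theta_t\|$. We use the first bound if $\alpha(\rho)=1/3$ and the second otherwise. In both cases,
$$V_t+2\alpha(\rho)S\ge\|\theta_t\|.$$
Let $m$ be any convex combination of $\{x_s:s\in\mathcal I,\ s<t\}$. Then
$$(x_t-2m)^\top\theta_t\ge V_t+2(L-1)\ge\|\theta_t\|+2,$$
so $\|x_t-2m\|\ge1+2/S$. Since $\|x_t-2m\|^2=\|x_t\|^2-4m^\top(x_t-m)$, we obtain
$$m^\top(x_t-m)\le-1/S.$$

We finish with a minimum-norm iteration in the manner of Gilbert (1966). Start with $m$ equal to the first arm of $\mathcal I$. At each later $t\in\mathcal I$, replace $m$ by $m+(x_t-m)/(4S)$. Each step lowers $\|m\|^2$ by at least $\frac1{2S^2}-\frac1{4S^2}=\frac1{4S^2}$. There are therefore at most $4S^2$ steps. $\square$

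### C.3 Proof of Proposition 1

The pair $(-x_t,2\bar\theta_t-\theta_t)$ is feasible and has value $V_t-2x_t^\top\bar\theta_t$. Hence $x_t^\top\bar\theta_t\ge0$.

Apply Lemma 4 with $L=2$ and $\vartheta_t=\bar\theta_t$. For $s<t$ in $\mathcal I$ we have $x_s^\top\bar\theta_s\ge0$ and $x_s^\top\bar\theta_t\le-1$, so $\|\bar\theta_t-\bar\theta_s\|\ge1$.

The rest is the mistake bound for minimum-norm classifiers (Li and Long, 2002). Since $\bar\theta_t\in\mathcal K_s$ and $\bar\theta_s$ is the projection of the origin on $\mathcal K_s$,
$$\|\bar\theta_t\|^2\ge\|\bar\theta_s\|^2+\|\bar\theta_t-\bar\theta_s\|^2\ge\|\bar\theta_s\|^2+1.$$
Thus $|\mathcal I|\le1+S^2$, and Lemma 3 concludes. $\square$

## D REGRET LOWER-BOUND

Throughout, $S$ is large. Implicit constants depend only on $\rho,\alpha,K$. All estimates are uniform in $d$, $\delta$, the round and the history.

### D.1 Construction

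Fix $\eta\in(0,1/400]$ small enough that
$$c:=\sqrt{\frac\alpha{1-2\eta}}\le\frac1{\sqrt3}\qquad\text{and}\qquad\nu:=(1-2\eta)(1-2c^2-\eta^2)>\max\Big\{\rho,\frac13\Big\}.$$
This is possible because $1-2\alpha>\max\{\rho,1/3\}$. Note that $\rho<1-2\eta$. Set
$$M=\lceil S\rceil,\quad Q=\lceil S^{10}\rceil,\quad q=\lfloor d/S^{24}\rfloor,\quad\sigma=S^{-3/4},\quad\tau=S^{-1/8},\quad\ell=\eta S^{1/4}.$$

Let $I=[M]\times[q]$ and $J=I\times[Q]$. Write $i(j)\in I$ for the first component of $j\in J$. Choose orthonormal vectors
$$e_0,\ e_1,\quad(f_i)_{i\in I},\quad(g_j,g_j')_{j\in J},\quad(h_k)_{k\in[Q]}.$$
There are $O(d/S^{13})$ of them, so they fit in $\mathbb R^d$. For $j\in J$ and $w\in[q]^M$, define the unit vectors
$$u_j=0.96\,g_j+0.28\,g_j',\qquad v_w=M^{-1/2}\sum_{m=1}^Mf_{(m,w_m)}.$$

The true parameter is $\theta_\star=S(\eta e_0+ce_1)$. The arm-set consists of $\mathcal B(\rho)$, the following arms, and their opposites.

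| Name | Arm | Norm | True log-odds |
|---|---|---|---|
| anchor | $a_j=\sqrt{1-\sigma^2}\,g_j+\sigma e_0$ | $1$ | $\ell$ |
| wall | $y_j=(1-2\eta^2)u_j-\sigma e_0-\tau f_{i(j)}$ | $1-2\eta^2+o(1)$ | $-\ell$ |
| probe | $p_k=0.9\,h_k+e_1/S$ | $0.9+o(1)$ | $c$ |
| trap | $\chi_w=(1-2\eta)\big(\sqrt{1-c^2}\,v_w-ce_1\big)$ | $1-2\eta$ | $-\alpha S$ |

This arm-set is $\rho$-round. It contains $-\chi_w$, so $\kappa_\star\ge e^{\alpha S}$.

Each listed arm has a *witness* in $\Theta$ under which it looks good. Let $S'=S\sqrt{1-c^2-\eta^2}$ and $\bar V=(1-\eta-2\eta^2)S$.

| Arm | Witness | Log-odds of the arm under its witness |
|---|---|---|
| $a_j$ | $\theta^a_j=S(\eta e_0+\sqrt{1-\eta^2}\,g_j)$ | $\ge(1-\eta^2)S$ |
| $y_j$ | $\theta^y_j=S(\eta e_0+(1-\eta)u_j)$ | $\ge\bar V$ |
| $p_k$ | $\theta^p_k=\theta_\star+S'h_k$ | $\ge0.7\,S$ |
| $\chi_w$ | $\theta^\chi_w=\theta_\star+S'v_w$ | $\ge\nu S$ |

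Since $V_t\le S\|x_t\|$, the norms in the first table give
$$V_t\ge(1-\eta^2)S\ \Rightarrow\ x_t\in\{\pm a_j\}_j,\qquad V_t\ge\bar V\ \Rightarrow\ x_t\in\{\pm a_j,\pm y_j\}_j.\tag{5}$$

Finally, let $N_t(x)=|\{s<t:x_s=\pm x\}|$, $n_0=d/S^3$ and $R=S^6d$. Round $t$ is **quiet** if $t\le T$ and $\|\xi_s\|\le n_0$ for all $s\le t$. Sections D.2 and D.3 are deterministic statements about quiet rounds.

### D.2 The Confidence Set in Quiet Rounds

Both $\log T$ and $\log(1/\delta)$ are $O(S)$. The definitions of Section 3 therefore give the following.

- For OFULog and OFULog-r, $d\log2\le\lambda_t=O(Sd)$ and $S+\frac12\le S_t=O(S)$. Moreover $S_t=(1+o(1))S$ for $t\ge n_0$.
- For all sets, $d\le b_t=O(S^5d)$.
- For likelihood sets, $\lambda_tS^2=o(b_t)$, and $b_s\le(1+o(1))b_t$ for $n_0\le s\le t$.

**Lemma 5.** *Let $t$ be quiet and $\theta\in\Theta$.*

1. *If $A_t(\theta)\le3n_0$, then $\theta\in\mathcal C_t$.*
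2. *If $\theta\in\mathcal C_t$, then $D_t(\theta)\le R$.*
3. *For likelihood sets, $D_t(\theta)\le0.99\,b_t\ \Rightarrow\ \theta\in\mathcal C_t\ \Rightarrow\ D_t(\theta)\le1.01\,b_t$.*

*Proof.* Part 2 follows from Lemma 1.

Consider a likelihood set. By (3) and $D_t\ge0$, the nonnegative quantity $\mathcal L_t(\theta_\star)-\mathcal L_t(\hat\theta_t)$ is at most $2Sn_0$ in the constrained version. For OFULog-r it is at most $Sn_0+n_0^2/(2\lambda_t)+\lambda_tS^2/2$. Both bounds are $o(b_t)$. Using (3) again,
$$\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)=D_t(\theta)+o(b_t)\qquad\text{on }\Theta.$$
This proves part 3. It also proves part 1, because $D_t\le2SA_t$.

For the score set, $\mathbf H_t\succeq\lambda_t\mathbf I$ gives
$$\|\nabla\mathcal L_t(\theta)\|\le\lambda_t\big(S+\tfrac12\big)\ \Rightarrow\ \theta\in\mathcal C_t.\tag{6}$$
By (4), $\|\nabla\mathcal L_t(\theta)\|\le\lambda_tS+A_t(\theta)+n_0$, which proves part 1. $\square$

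The next lemma is the key step. The algorithm never plays an anchor often enough to refute the witness of the neighboring wall.

**Lemma 6.** *Let $t$ be quiet. Suppose that $V_s\ge\bar V$ for all $s<t$, and that $N_t(y_j)\le n_0$. Then $\theta_j^y\in\mathcal C_t$.*

*Proof.* Write $\theta=\theta^y_j$. By (5), only anchors, walls and their opposites have been played. Among these, $\theta$ and $\theta_\star$ disagree only on $\pm a_j$ and $\pm y_j$. Also $\ell\le a_j^\top\theta\le\ell+0.96S$.

Put $F=N_t(a_j)\mu(-\ell)$. Then $A_t(\theta)\le F+n_0$. If $F\le2n_0$, Lemma 5.1 concludes. So assume $F>2n_0$, and let $s<t$ be the last round in which $\pm a_j$ was played.

We have $N_s(a_j)\ge2n_0e^\ell-1>12R$. In particular $s\ge n_0$ and $N_s(a_j)\mu(-\ell)=(1-o(1))F$. If $x_s=-a_j$, then (2) with $L=0$ gives $D_s(\theta_s)\ge N_s(a_j)/12>R$, which contradicts Lemma 5.2. Hence $x_s=a_j$, and
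$$a_j^\top\theta_s\ge\bar V\ge0.997\,S.$$

*Likelihood sets.* For $z\ge\ell$,
$$\mathrm{kl}(\ell,z)=\int_\ell^z\big(\mu(-\ell)-\mu(-u)\big)du\ \ge\ \mu(-\ell)(z-\ell-2).$$
Lemma 5.3 at round $s$ thus gives $(1-o(1))F\bar V\le1.01\,b_s$. Therefore $FS\le1.02\,b_t$. By (1),
$$D_t(\theta)\le0.96\,SF+2Sn_0\le0.99\,b_t,$$
and so $\theta\in\mathcal C_t$.

*Score set.* We have $g_j^\top\theta_s\ge\bar V-\sigma S$, which implies $y_j^\top\theta_s\ge S/2$. The only played arms with a component along $g_j$ are $\pm a_j$ and $\pm y_j$. The latter contribute nonnegatively to (4) in that direction. Therefore
$$g_j^\top\nabla\mathcal L_s(\theta_s)\ge\lambda_s(\bar V-o(S))+(1-o(1))F.$$
Lemma 5.2 and (2) give $N_s(a_j)\le12Re^\ell$, so
$$g_j^\top\mathbf H_s(\theta_s)g_j\le\lambda_s+(12Re^\ell+n_0)e^{-S/2}=(1+o(1))\lambda_s.$$
Since $\theta_s\in\mathcal C_s$, Cauchy–Schwarz gives
$$g_j^\top\nabla\mathcal L_s(\theta_s)\le\gamma_s\|g_j\|_{\mathbf H_s(\theta_s)}\le(1+o(1))\lambda_sS.$$
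Comparing the two bounds on the gradient, and using $\lambda_s\le\lambda_t$, yields $F\le(\eta+3\eta^2)\lambda_tS$.

By (4), $\nabla\mathcal L_t(\theta)$ is within $2n_0$ of $\lambda_t\theta+\omega\lambda_tS\,a_j$ for some $\omega\in[0,\eta+3\eta^2]$. Hence
$$\frac{\|\nabla\mathcal L_t(\theta)\|}{\lambda_tS}\le\|\eta e_0+(1-\eta)u_j+\omega g_j\|+o(1).$$
The square of the norm on the right is
$$\eta^2+(1-\eta)^2+1.92(1-\eta)\omega+\omega^2\ \le\ 1-0.08\,\eta+12\eta^2\ <\ 1.$$
By (6), $\theta\in\mathcal C_t$. $\square$

### D.3 The Trajectory

Round $t$ is **regular** if $V_t\ge\nu S$ and $x_t$ is of the form $\pm a_j$, $y_j$, $\pm p_k$ or $\chi_w$. In particular, a regular round plays neither the opposite of a wall nor the opposite of a trap.

**Lemma 7.** *If all rounds before $t$ are quiet and regular, then for all $j$ and $k$,*
$$N_t(y_j)=O(R),\qquad N_t(p_k)=O(R),\qquad N_t(a_j)\dot\mu(\ell)=O(R).$$

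*Proof.* Suppose $\pm x$ was last played at round $s<t$. Lemma 5.2 gives $(N_t(x)-1)\,\mathrm{kl}(z_s,V_s)\le R$, and regularity gives $V_s\ge S/3$. For a wall, regularity also gives $z_s=-\ell$, so the divergence is at least $1/12$ by (2). By (2) again, it is at least $\dot\mu(1)/3$ for a probe and at least $\dot\mu(\ell)/3$ for an anchor. $\square$

**Proposition 2.** *Every quiet round is regular.*

*Proof.* We use induction. Let $t$ be quiet, and suppose that all earlier rounds are regular.

**Step 1: some trap looks good.** Draw $w$ uniformly from $[q]^M$ and consider $A_t(\theta^\chi_w)$.

Anchors and probes contribute nothing. The log-odds of only $MQ$ walls change, and they decrease from $-\ell$. By Lemma 7, walls contribute $O(MQRe^{-\ell})=o(n_0)$.

For a fixed trap $\chi_{w'}$, let $Z=|\{m:w_m=w'_m\}|$. Its log-odds increase from $-\alpha S$ by an amount between $0$ and $S\,v_w^\top v_{w'}\le Z$. Since $Z\sim\mathrm{Binomial}(M,1/q)$ and $\dot\mu(z)\le e^z$, each play of a trap contributes on average at most
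$$e^{-\alpha S}\big(\mathbb Ee^Z-1\big)\le e^{-\alpha S}\big(e^{2M/q}-1\big)=O\big(e^{-\alpha S}S^{25}/d\big).$$
Over $T$ rounds this sums to $O(d/S^5)=o(n_0)$.

Some $w$ therefore has $A_t(\theta^\chi_w)\le n_0$. Lemma 5.1 gives $V_t\ge\nu S$. As $\nu>\rho$, we have $x_t\notin\mathcal B(\rho)$. It remains to exclude the arms $-y_j$ and $-\chi_w$.

**Step 2: the opposite of a wall is not played.** Suppose first that $N_t(a_j)\le12R$ for some $j$. Consider a round $s\le t$ before which only anchors and their opposites were played. The witness $\theta_j^a$ agrees with $\theta_\star$ on all other anchors, and it raises the log-odds of $a_j$. Hence $A_s(\theta_j^a)\le12Re^{-\ell}\le n_0$. By Lemma 5.1 and (5), $x_s$ is again an anchor or its opposite. By induction on $s$, so is $x_t$.

Suppose instead that $N_t(a_j)>12R$ for all $j$. By Lemma 5.2 and (2), every $\theta\in\mathcal C_t$ satisfies $a_j^\top\theta\ge-1$. Thus $g_j^\top\theta\ge-o(S)$, and
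$$-y_j^\top\theta\le0.28\,S+o(S)<\nu S.$$
In both cases $x_t$ is not the opposite of a wall.

**Step 3: the walls form an orthant.** Suppose first that $N_t(y_j)\le n_0$ for some $j$. Lemma 6 and induction on $s$ give $V_s\ge\bar V$ for all $s\le t$. By (5), $x_t$ is not the opposite of a trap, and we are done.

Assume from now on that $N_t(y_j)>n_0$ for all $j$. Fix $\theta\in\mathcal C_t$ and $i\in I$. By Lemma 5.2 and (2), at most $12R/n_0=12S^9$ walls have $y_j^\top\theta\ge1$. Since the $u_j$ are orthonormal, at most $S^2$ indices have $|u_j^\top\theta|\ge1$. Among the $Q$ indices with $i(j)=i$, one has neither property. For that index,
$$\tau f_i^\top\theta=(1-2\eta^2)u_j^\top\theta-\sigma e_0^\top\theta-y_j^\top\theta\ge-2-S^{1/4}.$$
Hence $f_i^\top\theta\ge-O(S^{3/8})$ for all $i$, and $v_w^\top\theta\ge-O(S^{7/8})$ for all $w$. It follows that
$$-\chi_w^\top\theta\le c\,|e_1^\top\theta|+o(S)\qquad\text{for all }w\text{ and all }\theta\in\mathcal C_t.\tag{7}$$

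**Step 4: the opposite of a trap is not played.** Suppose first that $N_t(p_k)\le n_0$ for some $k$. The witness $\theta_k^p$ agrees with $\theta_\star$ on all played arms other than $\pm p_k$, so it lies in $\mathcal C_t$ by Lemma 5.1. Then $V_t\ge0.7S$. This exceeds the right side of (7), because $c<0.6$.

Suppose instead that $N_t(p_k)>n_0$ for all $k$, and fix $\theta\in\mathcal C_t$. By Lemma 5.2 and (1), only $O(S^{1/2}R/n_0)=O(S^{9.5})$ probes have $|p_k^\top\theta-c|\ge S^{-1/4}$. At most $S^{2.5}$ indices have $|h_k^\top\theta|\ge S^{-1/4}$. Some $k$ has neither property, and so $|e_1^\top\theta/S-c|\le2S^{-1/4}$. By (7),
$$-\chi_w^\top\theta\le c^2S+o(S)\le S/3+o(S)<\nu S.$$
In both cases $x_t$ is not the opposite of a trap. Round $t$ is therefore regular. $\square$

### D.4 Proof of Theorem 2

Let $t_\circ\le T+1$ be the first round that is not quiet. It is a bounded stopping time. By Proposition 2, all earlier rounds are regular, so Lemma 7 applies at $t_\circ$. Since $|J|+Q=O(d/S^{13})$, on every trajectory
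$$\sum_{s<t_\circ}\dot\mu(z_s)\le O\big((|J|+Q)R\big)+Te^{-\alpha S}=O(d^2/S^7).$$

The process $(\xi_t)$ is a martingale, and its increment at round $s$ has conditional second moment at most $\dot\mu(z_s)$. Optional stopping gives $\mathbb E\|\xi_{t_\circ}\|^2=O(d^2/S^7)$. If $t_\circ\le T$, then $\|\xi_{t_\circ}\|^2>n_0^2=d^2/S^6$. By Markov's inequality,
$$\mathbb P(t_\circ\le T)=O(1/S).$$

On the complementary event, all $T$ rounds are quiet and regular. Since $A_t(\theta_\star)=0$, Lemma 5.1 gives $\theta_\star\in\mathcal C_t$ throughout. By Lemma 7, anchors, walls and probes account for
$$O\big((|J|+Q)Re^\ell\big)=O\big(d^2e^{\eta S^{1/4}}\big)=o(T)$$
rounds. Every other round plays a trap and incurs regret at least $\mu(\alpha S)-\mu(-\alpha S)=1-o(1)$. Hence $\mathrm{Regret}(T)\ge(1-o(1))T$. $\square$
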